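# An Anderson-type inequality for the spatial depth of Gaussian measures in Hilbert spaces and related monotonicity results

Claude

*Autonomous unpublished manuscript*

**Abstract.** A depth–depth plot that lies on one side of the diagonal is commonly read as a difference in spread. We ask whether greater spread does raise the spatial depth at every point. For Gaussian measures with a common mean in a separable Hilbert space, we prove that it does: enlarging the covariance operator strictly increases the depth of every point other than the mean. In the plane, the ordering of the covariances is also necessary for the ordering of the depths. The inequality fails in every $L_p$ space of dimension at least three with $1<p<\infty$ and $p\ne2$. We next show that the spatial depth of an elliptical distribution in a separable Hilbert space decreases along rays from the center whenever the scatter operator has rank at least three or the marginals are unimodal. No moment condition is needed. The rank condition is sharp, since the conclusion fails for a planar elliptical distribution with a smooth positive density. We derive consequences for spatial quantile regions and depth–depth plots.

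*Key words:* Anderson's inequality, DD-plot, elliptical distribution, Loewner order, spatial quantile, star-shaped region.

## 1. Introduction

The spatial distribution and the spatial quantiles (see [4] and [11]) lead to the spatial depth of [17] and [18]. Chakraborty and Chaudhuri [3] developed these notions in infinite dimensional spaces, where several other depths degenerate even for Gaussian data (see [2]). Recent work shows that the spatial depth determines the underlying distribution [20], and studies its estimation at rates that do not depend on the dimension [8]. Less is known about its order properties. The authors of [3] checked invariance under similarities, maximality at the spatial median, continuity and vanishing at infinity. Monotonicity along rays from the deepest point, which is also required of a depth in [12] and [19], is absent from their list, and Nagy [15] showed that it can fail. The authors of [3] also drew the depth–depth plot (DD-plot) of [13] for samples from two Gaussian processes. They found an arch on one side of the diagonal and interpreted it as a difference in spread.

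This suggests a question that does not seem to have been studied: *if one Gaussian measure has a larger covariance than another with the same mean, is every point deeper in it?* For the probabilities of symmetric convex sets, the corresponding comparison is Anderson's inequality [1]. For the halfspace depth in $\mathbb R^d$, the answer is immediate, because that depth is a decreasing function of the Mahalanobis distance. The spatial depth has no such description. Its outer contours extend farthest in the direction of *least* variance, and they can be very different from the density contours (see [7] and [9]). To our knowledge, even monotonicity along rays, which amounts to the case of proportional covariances, has not been established for nonspherical Gaussian distributions.

In Section 2, we answer the question affirmatively in all separable Hilbert spaces, and we show that the answer is negative in the other smooth $L_p$ spaces of dimension at least three. In Section 3, we prove monotonicity along rays for all elliptical distributions of rank at least three in Hilbert spaces, and we give a counterexample of rank two. In Section 4, we apply these results to DD-plots, including the one in [3]. All the theorems are proved in the Appendix.

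## 2. The spatial depth and the ordering of Gaussian covariances

Let $\mathcal X$ be a real smooth Banach space. Denote by $\mathrm{SGN}_x\in\mathcal X^*$ the derivative of the norm at $x\neq0$, and put $\mathrm{SGN}_0=0$. Following [3], the spatial distribution and the spatial depth of a random element $X$ are
$$S_x=E\{\mathrm{SGN}_{x-X}\},\qquad \mathrm{SD}(x)=1-\|S_x\|.$$
Except in Theorem 2.2, $\mathcal X$ is a separable Hilbert space, so that $\mathrm{SGN}_x=x/\|x\|$. We write $\Sigma_1\le\Sigma_2$ if $\Sigma_2-\Sigma_1$ is nonnegative definite. Covariance operators may be singular, and they need not commute.

**Theorem 2.1.** *For $j=1,2$, let $\mathrm{SD}_j$ be the spatial depth of the Gaussian measure with mean $m_j$ and covariance $\Sigma_j$ in a separable Hilbert space $\mathcal X$.*

*(a) If $m_1=m_2$ and $\Sigma_1\le\Sigma_2$, then*
$$\mathrm{SD}_1(x)\le \mathrm{SD}_2(x)\qquad\text{for all }x\in\mathcal X. \tag{2.1}$$
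*The inequality is strict if $\Sigma_1\ne\Sigma_2$ and $x\ne m_1$.*

*(b) If $m_1=m_2$ and $\Sigma_1\le c^2\Sigma_2$ for some $c\ge1$, then $1-\mathrm{SD}_2(x)\le c\{1-\mathrm{SD}_1(x)\}$ for all $x$.*

*(c) If (2.1) holds, then $m_1=m_2$, and $\langle(\Sigma_2-\Sigma_1)\theta,\theta\rangle\le\operatorname{trace}(\Sigma_2-\Sigma_1)$ for every unit vector $\theta$. In particular, when $\dim\mathcal X=2$, (2.1) holds if and only if $m_1=m_2$ and $\Sigma_1\le\Sigma_2$.*

Thus, adding independent centered Gaussian noise to a Gaussian process cannot lower the depth of any curve. Every nonzero curve in $L_2[0,1]$ is deeper for the Brownian motion than for the Brownian bridge. Truncating the Karhunen–Loève expansion of a Gaussian process, while keeping its mean, gives lower bounds for its depth that increase with the number of terms.

If the covariance has rank at least two, the spatial quantile map $Q$ is the inverse of $x\mapsto S_x$ (see Theorem 3.1 in [3]). The quantile region of order $\tau\in[0,1)$ is then
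$$\{Q(u):\|u\|\le\tau\}=\{x:\mathrm{SD}(x)\ge1-\tau\}.$$
By part (a), these regions increase with the covariance, in spite of their unusual shapes.

The difficulty in part (a) is that $S_x$ is usually not parallel to $x-m$, where $m$ is the mean. Its component along $x-m$ decreases with $\Sigma$, as one-dimensional projections show. Its orthogonal component vanishes when $\Sigma=0$ and is nonzero in general, so that component does not decrease. We write $\|S_x\|^2$ as a double integral involving two resolvents of $\Sigma$. After differentiating in $\Sigma$ and integrating by parts in both variables at once, we obtain an integrand of constant sign.

The next theorem shows that the choice of the norm matters.

**Theorem 2.2.** *Let $\mathcal X$ be an $L_p$ space of dimension at least three, where $1<p<\infty$ and $p\ne2$. There exist independent centered Gaussian elements $X$ and $N$, and a point $x$, such that the spatial depth of $x$ with respect to $X+N$ is strictly smaller than its spatial depth with respect to $X$.*

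## 3. Monotonicity along rays for elliptical distributions

Let $\Sigma\ne0$ be a nonnegative definite trace class operator, and let $W$ be a symmetric real random variable that is not almost surely zero. We call $X$ *elliptical* with center $m$, scatter $\Sigma$ and marginal $W$ if $\langle l,X-m\rangle$ is distributed as $\langle\Sigma l,l\rangle^{1/2}W$ for every $l\in\mathcal X$. The Gaussian processes and the $t$-processes considered in [3] are examples. We call $W$ *unimodal* if, apart from a possible atom at zero, it has a density that is nonincreasing on $(0,\infty)$.

**Theorem 3.1.** *Let $X$ be elliptical in a separable Hilbert space. Suppose that $\Sigma$ has rank at least three, or that $W$ is unimodal. Then, for every unit vector $\theta$, the function $r\mapsto\mathrm{SD}(m+r\theta)$ is nonincreasing on $[0,\infty)$. It is strictly decreasing unless $X$ is concentrated on the line $m+\mathbb R\theta$.*

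Under these conditions, every region $\{x:\mathrm{SD}(x)\ge1-\tau\}$ is star-shaped about $m$. When the rank is at least three, nothing is assumed about the radial distribution. For instance, $X$ may be concentrated on several widely separated ellipsoidal shells. In the plane, such distributions can behave differently.

**Theorem 3.2.** *There is an elliptical distribution in $\mathbb R^2$ with center zero, a smooth positive density and finite moments of all orders, such that $\mathrm{SD}(rx)>\mathrm{SD}(x)$ for some $x$ and some $r>1$.*

So the spatial depth is monotone along rays for all elliptical distributions with nonsingular scatter in $\mathbb R^d$ if and only if $d\ne2$, the case $d=1$ being elementary.

## 4. The DD-plot and differences in spread

Consider independent samples of sizes $n_1$ and $n_2$ from the distributions of $X_1$ and $X_2$, and let $n=n_1+n_2$. Let $\widehat{\mathrm{SD}}_j$ be the spatial depth of the $j$th empirical distribution. The DD-plot consists of the points $(\widehat{\mathrm{SD}}_1(Z),\widehat{\mathrm{SD}}_2(Z))$, where $Z$ runs over the pooled sample. The preceding theorems and a standard concentration argument give the following result.

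**Theorem 4.1.** *In a separable Hilbert space, assume one of the following.*

*(i) $X_1$ and $X_2$ are Gaussian with the same mean, and $\Sigma_1\le c^2\Sigma_2$ for some $c\geq1$.*

*(ii) $X_1$ satisfies the conditions of Theorem 3.1, and $X_2$ is distributed as $m+a(X_1-m)$ for some $a\ge1$. In this case put $c=1$.*

*Then $\mathrm{SD}_2\ge\mathrm{SD}_1-(1-1/c)$ everywhere. For $0<\alpha<1$, with probability at least $1-\alpha$, every $Z$ in the pooled sample satisfies*
$$\widehat{\mathrm{SD}}_2(Z)\ge\widehat{\mathrm{SD}}_1(Z)-\Big(1-\frac1c\Big)-\sum_{j=1}^2\Big\{\frac{1+\sqrt{2\ln(2n/\alpha)}}{\sqrt{n_j}}+\frac1{n_j}\Big\}.$$

Let $X_1$ be the fractional Brownian motion in $L_2[0,1]$ with Hurst index $H>1/2$, and let $X_2$ be the standard Brownian motion. For $g(t)=\int_t^1l(s)\,ds$, we have $\langle\Sigma_2l,l\rangle=\int_0^1 g^2$. Using $2g(s)g(t)\le g(s)^2+g(t)^2$, we get
$$\langle\Sigma_1l,l\rangle=H(2H-1)\int_0^1\!\!\int_0^1 g(s)g(t)|s-t|^{2H-2}\,ds\,dt\le H2^{2-2H}\int_0^1 g^2 .$$
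For the value $H=0.9$ used in [3], condition (i) holds with $c=1.017$. Hence the population version of that DD-plot is nowhere more than $0.017$ below the diagonal. On the other hand, Theorem 3.2 shows that a pure increase of scale can lower the depth of a point for planar elliptical data.

We have not determined whether the margin $0.017$ can be removed. We also leave open whether Theorem 2.1(a) extends to $t$-processes with nonproportional scatters, and the exact condition for (2.1) in dimensions above two.

## Appendix: The proofs

Unless stated otherwise, the center is zero. The eigenvalues of $\Sigma$ are $\lambda_1\ge\lambda_2\ge\cdots$, and $\varphi$ and $\Phi$ are the standard normal density and distribution function. Put
$$A_u=I+u^2\Sigma,\qquad D(u)=\prod_j(1+u^2\lambda_j)^{-1/2},\qquad B_s=(\Sigma+sI)^{-1}.$$
The first lemma uses a standard Gaussian integral representation. Similar formulas are classical for the attraction of ellipsoids, and they occur in [5] for the spatial sign covariance matrix.

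**Lemma A.1.** *If $X$ is centered Gaussian with covariance $\Sigma$, then*
$$S_x=2\int_0^\infty D(u)\,\varphi\big(u\langle A_u^{-1}x,x\rangle^{1/2}\big)A_u^{-1}x\,du=\int_0^\infty w(s)\,y_s\,ds, \tag{A.1}$$
*where $y_s=B_sx$ and $w(s)=s^{-1/2}D(s^{-1/2})\,\varphi(\langle B_sx,x\rangle^{1/2})$. In particular, $\langle S_x,x\rangle>0$ for $x\ne0$.*

*Proof.* We have $\mathrm{SGN}_z=\sqrt{2/\pi}\int_0^\infty z\,e^{-u^2\|z\|^2/2}du$ for every $z$. The coordinates of $X$ in an eigenbasis of $\Sigma$ are independent, and one-dimensional Gaussian integration gives
$$E\{(x-X)e^{-u^2\|x-X\|^2/2}\}=D(u)\,e^{-u^2\langle A_u^{-1}x,x\rangle/2}A_u^{-1}x .$$
Fubini's theorem gives the first formula, and the substitution $s=u^{-2}$ gives the second. ∎

The next lemma is the main step. Let $\Sigma$ be positive definite on $\mathbb R^d$, and fix $x\neq0$ and $h$ in $\mathbb R^d$. For $s>t>0$, define
$$p_s=\langle h,y_s\rangle,\qquad K=\langle y_s,y_t\rangle>0,\qquad Y=\|y_s\|^2+\|y_t\|^2,$$
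$$\kappa=\frac{p_s^2+p_t^2}{Y},\qquad \Delta=\frac{p_t^2\|y_s\|^2-p_s^2\|y_t\|^2}{Y}.$$
Let $G=B_s+B_t$, whose smallest eigenvalue is $g=(s+\lambda_1)^{-1}+(t+\lambda_1)^{-1}$. Write $\partial=\partial/\partial s+\partial/\partial t$, and $\|v\|_T^2=\langle Tv,v\rangle$ for $T\geq0$. We will use the identities
$$B_sy_t=B_ty_s=\frac{y_t-y_s}{s-t},\qquad p_t^2-p_s^2-\kappa(\|y_t\|^2-\|y_s\|^2)=2\Delta. \tag{A.2}$$

**Lemma A.2.** *For all $s>t>0$,*
$$\Xi:=\|h\|_G^2-g\kappa+2\,\partial\kappa+\frac{4\Delta}{K(s-t)}\ \ge\ 0 .$$

*Proof.* Rescaling $x$ does not change $\Xi$. Multiplying $\Sigma$, $s$ and $t$ by a positive constant divides $\Xi$ by that constant. So we may assume that $s-t=1$ and $K=1$ at the point under consideration.

*Step 1: completing squares.* Put
$$a=\frac{p_sy_s+p_ty_t}{Y},\qquad b=\frac{p_ty_s-p_sy_t}{Y}.$$
Then $\langle h,a\rangle=\kappa$, and for every $T\ge0$,
$$\|a\|_T^2+\|b\|_T^2=\frac{\kappa}{Y}\big(\|y_s\|_T^2+\|y_t\|_T^2\big). \tag{A.3}$$
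Since $dy_s/ds=-B_sy_s$,
$$\partial\kappa=\frac2Y\Big\{-p_s\langle h,B_sy_s\rangle-p_t\langle h,B_ty_t\rangle+\kappa\langle B_sy_s,y_s\rangle+\kappa\langle B_ty_t,y_t\rangle\Big\}.$$
By (A.2), $B_sy_s=Gy_s-(y_t-y_s)$ and $B_ty_t=Gy_t-(y_t-y_s)$. Substituting these and using (A.2) and (A.3), we get
$$2\,\partial\kappa=-4\langle Gh,a\rangle+4\|a\|_G^2+4\|b\|_G^2+8\Delta/Y .$$
Therefore
$$\Xi=\|h-2a\|_G^2+4\|b\|_G^2-g\kappa+4(Y+2)\Delta/Y.$$
Taking $T=I$ in (A.3) gives $\|h-2a\|^2+4\|b\|^2=\|h\|^2\ge\kappa$. So, with $F=G-gI\ge0$,
$$\Xi\ge\|h-2a\|_F^2+4\|b\|_F^2+4(Y+2)\Delta/Y. \tag{A.4}$$
This proves the lemma if $\Delta\ge0$. From now on, assume that $\Delta<0$. In particular, $y_s$ and $y_t$ are not parallel.

*Step 2: two spectral estimates.* Work in an eigenbasis of $\Sigma$. Define $\vartheta_j$ by $e^{2\vartheta_j}=(\lambda_j+s)/(\lambda_j+t)$, so that $\vartheta_j\ge\vartheta_1>0$. The vector $z=(B_sB_t)^{1/2}x$ has $\|z\|^2=K=1$. The coordinates of $y_s$ and $y_t$ are $e^{-\vartheta_j}z_j$ and $e^{\vartheta_j}z_j$, respectively. The eigenvalues of $G$ are $2\sinh2\vartheta_j$, and those of $F$ are
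$$4\sinh(\vartheta_j-\vartheta_1)\cosh(\vartheta_j+\vartheta_1).$$
Write $M[f(\vartheta)]=\sum_jz_j^2f(\vartheta_j)$, which is an average. Put $k=e^{\vartheta_1}$, $\zeta=k^{-1}y_t-ky_s$ and
$$C=M\Big[\frac{\sinh(\vartheta-\vartheta_1)}{\cosh(\vartheta+\vartheta_1)}\Big],\qquad L=k^{-2}\|y_t\|^2-k^2\|y_s\|^2=2M[\sinh2(\vartheta-\vartheta_1)].$$
We have $C>0$ because $y_s$ and $y_t$ are not parallel. The coordinates of $\zeta$ are $2\sinh(\vartheta_j-\vartheta_1)z_j$. So the Cauchy–Schwarz inequality gives
$$\langle\zeta,v\rangle^2\le C\|v\|_F^2\qquad\text{for all }v. \tag{A.5}$$
Next, $Y+2=4M[\cosh^2\vartheta]$. Both $\cosh^2\vartheta$ and the function averaged in $C$ are increasing on $[\vartheta_1,\infty)$. Hence the product of their averages is at most the average of their product. Since $\cosh^2\vartheta\le\cosh(\vartheta+\vartheta_1)\cosh(\vartheta-\vartheta_1)$, it follows that
$$C(Y+2)\le4M[\sinh(\vartheta-\vartheta_1)\cosh(\vartheta-\vartheta_1)]=L. \tag{A.6}$$
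As $\Delta<0$, inequalities (A.4)–(A.6) yield
$$C\,\Xi\ \ge\ \Omega:=\langle\zeta,h-2a\rangle^2+4\langle\zeta,b\rangle^2+4L\Delta/Y .$$

*Step 3: $\Omega$ is nonnegative.* Put $\alpha=kp_s$, $\beta=p_t/k$ and
$$\omega=\frac{\|y_s\|^2}{Y},\qquad\omega'=\frac{\|y_t\|^2}{Y},\qquad\nu=\frac{1}{k^2Y},\qquad\nu'=\frac{k^2}{Y},\qquad\delta=\nu+\nu'-1 .$$
Since $K=1$, we have $\langle\zeta,y_s\rangle/Y=k(\nu-\omega)$ and $\langle\zeta,y_t\rangle/Y=(\omega'-\nu')/k$. Hence
$$\begin{aligned}
\langle\zeta,h-2a\rangle&=(1+2\nu'-2\omega')\beta-(1+2\nu-2\omega)\alpha,\\
\langle\zeta,b\rangle&=k^2(\nu-\omega)\beta+k^{-2}(\nu'-\omega')\alpha,\\
L\Delta/Y&=(k^{-2}\omega'-k^2\omega)(k^2\omega\beta^2-k^{-2}\omega'\alpha^2).
\end{aligned}$$
We expand $\Omega$ using $\omega+\omega'=1$ and $\nu'=k^4\nu$. The coefficient of $\alpha^2$ is
$$(1+2\nu-2\omega)^2+4\nu\nu'-8\nu\omega'+4\omega\omega'=1+4\nu\delta .$$
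By symmetry, the coefficient of $\beta^2$ is $1+4\nu'\delta$. The coefficient of $\alpha\beta$ is
$$-2(1+2\nu-2\omega)(1+2\nu'-2\omega')+8(\nu-\omega)(\nu'-\omega')=-2(1+2\delta).$$
The matrix of this quadratic form in $(\alpha,\beta)$ has trace $1+(1+2\delta)^2>0$ and determinant $16\nu\nu'\delta^2\ge0$. Thus $\Omega\ge0$. ∎

**Proof of Theorem 2.1.** (a) Take the common mean to be zero, and write $S_x^\Sigma$ to show the covariance. Both depths equal one at zero, so let $x\ne0$. Enlarging the space does not change $S_x$, so we may assume that $\dim\mathcal X\ge2$.

First let $\mathcal X=\mathbb R^d$, and let $\Sigma$ be positive definite. By (A.1),
$$\|S_x^\Sigma\|^2=2\iint_{s>t>0}K\,w(s)w(t)\,ds\,dt. \tag{A.7}$$
Locally uniformly in $\Sigma$, we have
$$\|B_s\|=O\{(1+s)^{-1}\},\qquad w(s)=O\{\min(s^{1/2},s^{-1/2})\},\qquad w'(s)/w(s)=O(1+s^{-1}).$$
Also, $\kappa$ and $\partial\kappa$ are bounded. These bounds justify the differentiation under the integral and the integration by parts below.

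Let a dot denote the derivative at $\varepsilon=0$ along $\Sigma+\varepsilon\,h\otimes h$. Then $\dot y_s=-p_sB_sh$, and by (A.2),
$$\dot K=-\frac{p_t^2-p_s^2}{s-t},\qquad \frac{2\dot w(s)}{w(s)}=p_s^2-\langle B_sh,h\rangle .$$
Consequently,
$$-\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\|S_x^{\Sigma+\varepsilon h\otimes h}\|^2=\iint_{s>t>0}\Big\{\frac{2(p_t^2-p_s^2)}{s-t}+K\|h\|_G^2-K\kappa Y\Big\}w(s)w(t)\,ds\,dt. \tag{A.8}$$
On the other hand, $\partial K=-(\|y_t\|^2-\|y_s\|^2)/(s-t)$, and
$$\frac{2w'(s)}{w(s)}=\|y_s\|^2-\frac1s+\sum_j\frac{\lambda_j}{s(s+\lambda_j)}\ \ge\ \|y_s\|^2-\frac1{s+\lambda_1}.$$
The nonnegative function $K\kappa\,w(s)w(t)$ vanishes at both ends of each half-line on which $s-t$ is constant. Hence
$$0=\iint_{s>t>0}2\,\partial\{K\kappa\,w(s)w(t)\}\,ds\,dt\ge\iint_{s>t>0}\{2\kappa\,\partial K+2K\,\partial\kappa+K\kappa(Y-g)\}\,w(s)w(t)\,ds\,dt.$$
Add the last integral, which is nonpositive, to the right side of (A.8). Using (A.2) and Lemma A.2, we obtain
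$$-\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\|S_x^{\Sigma+\varepsilon h\otimes h}\|^2\ge\iint_{s>t>0}K\,\Xi\,w(s)w(t)\,ds\,dt\ge0 .$$
This holds at every positive definite $\Sigma$. Since $\Sigma_2-\Sigma_1$ is a finite sum of operators of the form $h\otimes h$, (2.1) follows when $\Sigma_1$ is positive definite.

Let $X_j$ be centered Gaussian with covariance $\Sigma_j$. For singular covariances in $\mathbb R^d$, replace $X_j$ by $X_j+\eta Z$, where $Z$ is an independent standard normal vector, and let $\eta\to0$. In infinite dimensions, project $x$, $X_1$ and $X_2$ onto the span of the first $d$ vectors of an orthonormal basis, and let $d\to\infty$. Both operations preserve the order of the covariances. In both cases the spatial distributions converge by dominated convergence, because $P(X_j=x)=0$. This proves (2.1).

If $\Sigma_1\neq\Sigma_2$, choose $h\ne0$ with $h\otimes h\le\Sigma_2-\Sigma_1$. The function $f(\tau)=\|S_x^{\Sigma_1+\tau h\otimes h}\|^2$ is positive and nonincreasing on $[0,\infty)$. For $\tau>0$,
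$$S_x^{\Sigma_1+\tau h\otimes h}=\int_{\mathbb R}S^{\Sigma_1}_{x-zh}\,\tau^{-1/2}\varphi(z/\sqrt\tau)\,dz .$$
Here $S^{\Sigma_1}_{x-zh}$ is bounded, and it tends to $\mp h/\|h\|$ as $z\to\pm\infty$. So $f$ is real analytic on $(0,\infty)$ and tends to zero at infinity. It therefore cannot be constant on an interval, and $\|S_x^{\Sigma_2}\|^2\le f(1)<f(0)$.

(b) Formula (A.7) holds for every covariance and in every dimension. Since $K\geq0$, it shows that $\|S^\Sigma_{rx}\|/r$ is nonincreasing in $r>0$. Together with part (a), this gives
$$\|S_x^{\Sigma_2}\|\le c\|S_{x/c}^{\Sigma_2}\|=c\|S_x^{c^2\Sigma_2}\|\le c\|S_x^{\Sigma_1}\| .$$

(c) By Lemma A.1, a Gaussian depth equals one only at the mean. So (2.1) forces $m_1=m_2$, and we take this point to be zero. Let $U_r=\mathrm{SGN}_{r\theta-X_j}$. Then $\|r(U_r-\theta)\|\le2\|X_j\|$, and $r(U_r-\theta)\to\langle X_j,\theta\rangle\theta-X_j$ as $r\to\infty$. By dominated convergence,
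$$r^2\big(1-\|S^{\Sigma_j}_{r\theta}\|^2\big)=r^2E\|U_r-EU_r\|^2\to\operatorname{trace}\Sigma_j-\langle\Sigma_j\theta,\theta\rangle,$$
which is the form for depths of an expansion in [7]. Comparing the two limits gives the stated inequality. In the plane, it says that $\langle(\Sigma_2-\Sigma_1)\theta',\theta'\rangle\ge0$ for a unit vector $\theta'$ orthogonal to $\theta$. ∎

We will use the following classical fact, and the resulting representation of the $l_p$ norm, which we take from the Fourier approach to convex geometry.

**Fact A.3** (see [10], Chapter 2). *For $p>1$, there is an even continuous real function $\gamma$ such that $e^{-|t|^p}=\int_{\mathbb R}e^{ist}\gamma(s)\,ds$ and $\gamma(s)=O(|s|^{-1-p})$ as $|s|\to\infty$.*

**Proof of Theorem 2.2.** Three disjointly supported unit vectors in $L_p$ span an isometric copy of $l_p^3$. The signs of the elements of this span lie in the corresponding copy of $l_q^3$, where $1/p+1/q=1$. So it suffices to consider $l_p^3$. Below, $\langle\cdot,\cdot\rangle$ is the Euclidean inner product and $\mathbb S^2$ is the Euclidean unit sphere.

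Put $\Gamma(\xi)=\gamma(\xi_1)\gamma(\xi_2)\gamma(\xi_3)$. By Fact A.3, $|\Gamma|$ has a finite first moment, and
$$1-e^{-t^p\|x\|_p^p}=\int_{\mathbb R^3}\{1-\cos(t\langle\xi,x\rangle)\}\Gamma(\xi)\,d\xi\qquad(t>0).$$
Integrating against $t^{-2}dt$ and passing to polar coordinates gives
$$\|x\|_p=\int_{\mathbb S^2}|\langle\xi,x\rangle|\,k(\xi)\,d\xi,$$
where $k(\xi)$ is a constant multiple of $\int_0^\infty t^3\Gamma(t\xi)\,dt$. The function $k$ is even and integrable, and it is continuous at every point with no zero coordinate. Since it is not almost everywhere zero, we can choose such a point $\eta\in\mathbb S^2$ with $k(\eta)\ne0$.

For $0\le\varepsilon<1$, let $\Sigma_\varepsilon=I-(1-\varepsilon^2)\eta\otimes\eta$ and $\sigma_\varepsilon(\xi)=\langle\Sigma_\varepsilon\xi,\xi\rangle^{1/2}$. Differentiating the representation of the norm and taking expectations, we see that the spatial distribution of $N(0,\Sigma_\varepsilon)$ is
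$$S_x^\varepsilon=\int_{\mathbb S^2}\xi\,\big\{2\Phi\big(\langle\xi,x\rangle/\sigma_\varepsilon(\xi)\big)-1\big\}k(\xi)\,d\xi .$$
Since $k$ is bounded near $\pm\eta$, the function $|k|/\sigma_0$ is integrable. Hence $S^\varepsilon_{rx}/r\to J_\varepsilon x$ as $r\to0$, where
$$J_\varepsilon=\sqrt{2/\pi}\int_{\mathbb S^2}\frac{\xi\otimes\xi}{\sigma_\varepsilon(\xi)}\,k(\xi)\,d\xi .$$
As $\varepsilon\downarrow0$, the nonnegative function $(1/\sigma_0-1/\sigma_\varepsilon)/\varepsilon$ tends to zero uniformly outside any neighborhood of $\{\pm\eta\}$. Its integral tends to $4\pi$, because $\int_{\mathbb S^2}\sigma_\varepsilon^{-1}d\xi=4\pi(\arccos\varepsilon)/\sqrt{1-\varepsilon^2}$. Thus
$$J_\varepsilon=J_0-\varepsilon\beta\,\eta\otimes\eta+o(\varepsilon),\qquad\beta=4\pi\sqrt{2/\pi}\,k(\eta)\ne0 .$$

Suppose that the theorem is false. Then $\|J_\varepsilon x\|_q\le\|J_0x\|_q$ for all $x$ and $\varepsilon$. Let $\Psi$ be the gradient of $\|\cdot\|_q$. Letting $\varepsilon\downarrow0$, we get
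$$\beta\,\langle\eta,x\rangle\,\langle\eta,\Psi(J_0x)\rangle\ge0\qquad\text{whenever }J_0x\ne0. \tag{A.9}$$

We check that $J_0$ is injective on $\eta^\perp$. Let $x\in\eta^\perp\cap\mathbb S^2$. Write an $N(0,\Sigma_0)$ vector as $Zx+X'$, where $Z$ is standard normal and independent of $X'$. The function $\psi(t)=E\{\mathrm{SGN}_{tx-X'}(x)\}$ is bounded, nondecreasing and nonconstant. Since $S^0_{rx}(x)=E\psi(r-Z)$, we obtain $\langle J_0x,x\rangle=E\{Z\psi(Z)\}>0$.

Approaching a nonzero point of $\eta^\perp$ from both sides in (A.9) now shows that
$$\sum_{j=1}^3\eta_j|u_j|^{q-1}\operatorname{sign}(u_j)=0$$
for all $u$ in the plane $J_0(\eta^\perp)$. No $\eta_j$ is zero. So, after rescaling the coordinates, we obtain a plane through the origin on which $\sum_j|u_j|^{q-1}\operatorname{sign}(u_j)=0$. Intersecting it with $\{u_2=0\}$ and with $\{u_1=0\}$ shows that it contains $(1,0,-1)$ and $(0,1,-1)$. It then contains $(1,1,-2)$, so $2=2^{q-1}$. This contradicts $p\ne2$. ∎

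We return to Hilbert spaces. The two parts of the next fact are due to Khintchine (see [6], Section V.9) and Schoenberg [16], respectively.

**Fact A.4.** *(a) A symmetric variable $W$ is unimodal if and only if it is distributed as $RU$, where $U$ is uniform on $[-1,1]$ and $R\ge0$ is independent of $U$.*

*(b) If $W$ is distributed as a coordinate of a spherically symmetric vector in $\mathbb R^d$ for every $d$, then its law is a scale mixture of centered normal laws, with scale zero allowed.*

Fix a unit vector $\theta$. Put $m_k(u)=\langle A_u^{-k}\theta,\theta\rangle$ and $\rho(u)=u\sqrt{m_1(u)}$. Differentiation gives
$$um_k'=-2k(m_k-m_{k+1}),\qquad \rho'=\frac{m_2}{\sqrt{m_1}}>0,\qquad \frac{uD'}{D}=-\sum_j\frac{u^2\lambda_j}{1+u^2\lambda_j}. \tag{A.10}$$
Thus $\rho$ maps $[0,\infty)$ bijectively onto an interval $[0,\rho_*)$, where $\rho_*\le\infty$. Define
$$v(\rho(u))=\frac{D(u)}{\rho'(u)}A_u^{-1}\theta,\qquad v(a)=0\ \text{ for }a\ge\rho_*,\qquad V(a)=\int_0^1v(at)\,dt .$$
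Note that $v(0)=\theta$ and $\langle v,\theta\rangle\ge0$. Also $\|v(\rho(u))\|^2=D^2m_1/m_2\le1$, because $D^2\le(1+u^2\lambda_1)^{-1}\le m_2/m_1$.

**Lemma A.5.** *(a) If $X$ is elliptical and $W$ is unimodal, then $S_{r\theta}=E\,v(|W|/r)$ for all $r>0$.*

*(b) For every $a\ge0$, we have $\|v(a)\|\le\langle V(a),\theta\rangle$.*

*Proof.* (a) For standard normal $W$, substitute $a=\rho(u)$ in (A.1). By scaling and mixing, the formula extends to scale mixtures of Gaussian measures. By Fact A.4(b), this covers the case of infinite rank.

If the rank is finite, work in the span of $\theta$ and the range of $\Sigma$. Let $\xi$ be an independent standard normal vector in this space. Then $\mathrm{SGN}_z=\sqrt{\pi/2}\,E\{\xi\operatorname{sign}\langle\xi,z\rangle\}$. Conditioning on $\xi$ gives $S_{r\theta}=E\,\tilde v(|W|/r)$, where
$$\tilde v(a)=\sqrt{\pi/2}\;E\big[\xi\operatorname{sign}\langle\xi,\theta\rangle\,\mathbf 1\{a\langle\Sigma\xi,\xi\rangle^{1/2}<|\langle\xi,\theta\rangle|\}\big].$$
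This function is bounded, does not depend on $W$, and satisfies $\tilde v(0)=\theta$. The Gaussian case shows that $\int_0^\infty\{v(a)-\tilde v(a)\}e^{-r^2a^2/2}da=0$ for all $r>0$. By uniqueness of Laplace transforms, $v=\tilde v$ almost everywhere. This suffices, since the law of $W$ is absolutely continuous away from zero.

(b) The cases $a=0$ and $a\ge\rho_*$ are clear. Let $f(u)=\rho(u)\|v(\rho(u))\|=uDm_1/\sqrt{m_2}$. By (A.10) and the Cauchy–Schwarz inequality $m_2^2\le m_1m_3$,
$$\frac{uf'}{f}=1-\sum_j\frac{u^2\lambda_j}{1+u^2\lambda_j}+2\Big(\frac{m_2}{m_1}-\frac{m_3}{m_2}\Big)\le\frac1{1+u^2\lambda_1}\le\sqrt{m_2}.$$
Hence $f'\le Dm_1=\langle v(\rho),\theta\rangle\rho'$. Since $f(0)=0$, integration gives $a\|v(a)\|\le\int_0^a\langle v(t),\theta\rangle\,dt$. ∎

**Proof of Theorem 3.1.** If the rank is at least three, then $W$ is distributed as a coordinate of a spherically symmetric vector in $\mathbb R^3$. A coordinate of a uniform point on $\mathbb S^2$ is uniform on $[-1,1]$. So, under either assumption, $W$ is distributed as $RU$ as in Fact A.4(a). By Lemma A.5(a),
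$$S(r):=S_{r\theta}=E\,V(R/r).$$
We have $aV'(a)=v(a)-V(a)$ almost everywhere, and $v$ is bounded. By Fubini's theorem, $S$ is locally Lipschitz on $(0,\infty)$, and for almost every $r$,
$$rS'(r)=S(r)-\bar v(r),\qquad\text{where }\bar v(r)=E\,v(R/r).$$
Lemma A.5(b) gives $\|\bar v\|\le\langle S,\theta\rangle\le\|S\|$. Therefore
$$r\frac{d}{dr}\|S\|^2=\|S-\bar v\|^2+\|S\|^2-\|\bar v\|^2\ \ge\ \|rS'\|^2 .$$
Since $S(0)=0$ by symmetry, $\|S\|$ is nondecreasing on $[0,\infty)$. If $\|S\|$ is constant on an interval, then so is $S$. But $r\mapsto\langle\mathrm{SGN}_{r\theta-X},\theta\rangle$ is nondecreasing, and it is strictly increasing when $X\notin\mathbb R\theta$. So $S$ can be constant on an interval only if $X\in\mathbb R\theta$ almost surely. ∎

**Proof of Theorem 3.2.** Let $\Theta$ be uniform on $[0,2\pi]$. Let $T(x)$ be the spatial distribution of $(\cos\Theta,0)$, and let $e_1,e_2$ be the coordinate vectors. We need two estimates.

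First, take $x=(1,\delta)$ with $\delta>0$. The variable $Z=1-\cos\Theta$ has density $\pi^{-1}\{z(2-z)\}^{-1/2}$ on $(0,2)$. Direct differentiation gives
$$\dot T:=\frac{d}{dr}\Big|_{r=1}T(rx)=E\Big\{\frac{\delta(1-Z)}{(Z^2+\delta^2)^{3/2}}\,(\delta,-Z)\Big\}.$$
The contribution of $Z>1$ is $O(\delta)$. On $Z\le1$, substitute $z=\delta t$ and use dominated convergence. As $\delta\downarrow0$, we get $T(x)\to e_1$ and
$$\sqrt\delta\,\dot T\to\frac1{\pi\sqrt2}\int_0^\infty\frac{(1,-t)}{(1+t^2)^{3/2}\sqrt t}\,dt=(c_1,-c_2),\qquad c_1,c_2>0. \tag{A.11}$$

Second, for a fixed $y$ with $y_2>0$,
$$\frac{a}{\ln a}\,T(y/a)\to\frac2\pi\,y_2e_2\qquad\text{as }a\to\infty. \tag{A.12}$$
Indeed, the density of $\cos\Theta$ is continuous at zero, where it equals $1/\pi$. Hence
$$E\big[\{(y_1/a-\cos\Theta)^2+y_2^2/a^2\}^{-1/2}\big]\sim(2/\pi)\ln a,$$
which gives the second coordinate in (A.12). The first coordinate of $T(y)$ vanishes when $y_1=0$. Its derivative in $y_1$ is $E[y_2^2\{(y_1-\cos\Theta)^2+y_2^2\}^{-3/2}]$, which is bounded near the origin. So the first coordinate of $T(y/a)$ is $O(1/a)$.

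Fix $b>c_1/c_2$. By (A.11),
$$\frac12\frac d{dr}\Big|_{r=1}\|T(rx)+bre_2\|^2=\langle T(x)+be_2,\dot T+be_2\rangle=\delta^{-1/2}\{c_1-bc_2+o(1)\}.$$
We can therefore fix a small $\delta$ and an $r>1$ such that
$$\|T(rx)+bre_2\|<\|T(x)+be_2\|. \tag{A.13}$$
Let $R$ be independent of $\Theta$ and take the values $1$ and $a$ with probabilities proportional to $1$ and $w_a=\pi ba/(2\delta\ln a)$. The spatial distribution of $(R\cos\Theta,0)$ at $y$ is $\{T(y)+w_aT(y/a)\}/(1+w_a)$. By (A.12) and (A.13), its norm is strictly smaller at $rx$ than at $x$ when $a$ is large.

Fix such an $a$. Let $Z_1,Z_2$ be independent standard normal variables, independent of $(R,\Theta)$, and put
$$X_\varepsilon=\big(R\cos\Theta+\varepsilon Z_1,\ \varepsilon(R\sin\Theta+\varepsilon Z_2)\big).$$
For $\varepsilon>0$, this is a nonsingular linear image of a spherically symmetric vector. It has a smooth positive density and all moments. As $\varepsilon\downarrow0$, its spatial distribution converges to that of $(R\cos\Theta,0)$ at $x$ and $rx$, since both points lie off the horizontal axis. So the strict inequality persists for small $\varepsilon$. ∎

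**Proof of Theorem 4.1.** Under (i), Theorem 2.1(b) gives $\mathrm{SD}_1-\mathrm{SD}_2\le(1-1/c)(1-\mathrm{SD}_2)\le1-1/c$. Under (ii), Theorem 3.1 gives $\mathrm{SD}_2(m+x)=\mathrm{SD}_1(m+x/a)\ge\mathrm{SD}_1(m+x)$.

Fix $j$ and a member $Z$ of the pooled sample, and condition on $Z$. Up to a term of norm at most $1/n_j$, the error of the $j$th empirical spatial distribution at $Z$ is $n_j^{-1}$ times a sum of at most $n_j$ independent centered signs. The norm of this scaled sum has expectation at most $n_j^{-1/2}$. It changes by at most $2/n_j$ when one observation is changed. By the bounded differences inequality [14], it exceeds $(1+t)/\sqrt{n_j}$ with probability at most $e^{-t^2/2}$. Taking $t=\sqrt{2\ln(2n/\alpha)}$ and summing over the $2n$ choices of $(j,Z)$ completes the proof. ∎
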